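\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\S}{\mathbb S}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title[Chi-fields, uniformly in the degrees of freedom]{Critical Points of Chi-Fields,\\ Uniformly in the Degrees of Freedom}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Let $f_k$ be the norm of $k$ independent copies of a $\mathcal C^2$ normal Gaussian field on a closed $m$-manifold, with correlation different from $\pm1$ at distinct points. We prove that the expected numbers of critical points, maxima and components above a threshold $t$, the expected Euler characteristic and the excursion probability $P$ agree up to $CP^{1+\delta}$, with $C$ and $\delta>0$ independent of both $t$ and $k$. The same holds for minima below a threshold when $k>m$. In both tails we determine the supremum of the admissible $\delta$. We also find the exact logarithmic order of the largest discrepancy as a function of $t^2/k$, for $k\ge2$ in the upper tail and $k\to\infty$ in the lower tail. For $t^2$ above the mean of the squared field, a power bound holds uniformly over all weighted chi-fields. This strengthens a theorem of Marinucci and Stecconi, which concerns fixed $k$, high thresholds and an unspecified exponent.

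\smallskip
\noindent\emph{AMS subject classification (2020 MSC)}: 60G60, 60G70, 60F10, 58K05.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}

\subsection{Background}
Above a high threshold, a smooth Gaussian field typically has either no critical point or a single maximum. The probability of reaching the threshold is therefore close to the expected Euler characteristic of the excursion set, which is explicit \cite{AT,AW}. Taylor, Takemura and Adler \cite{TTA} bounded the exponential rate of the error in terms of a critical variance, and Gayet \cite{Gay} obtained related estimates for Betti numbers.

Marinucci and Stecconi \cite[Theorem 6]{MS} carried these results over to a chi-field $f_k$ on a manifold $M$, by writing $f_k$ as a partial maximum of a Gaussian field on $M\times\S^{k-1}$. For fixed $k$ and $t\to\infty$, they obtain a chain of equivalences between critical point counts, topological invariants and the excursion probability. Their error is $O(e^{-(1/2+\delta)t^2})$ for some $\delta>0$.

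\subsection{Motivations}
That argument adds $k-1$ dimensions to the parameter space, and its constants depend on $k$. The values of $f_k$ are $\sqrt k+O(1)$, so a test of given size with many degrees of freedom uses a threshold about which fixed-$k$ asymptotics give no information. The argument also misses the low minima of $f_k$, studied in \cite{AA,BFG}, because they become saddle points of the Gaussian field. We work on $M$ itself and treat all $k$ and both tails together.

\subsection{Discussion of Main Results}
Throughout, $(M,g)$ is a smooth compact connected Riemannian manifold without boundary, of dimension $m\ge1$.

\begin{definition}
As in \cite{MS}, a \emph{normal field} is a centred Gaussian field $X$ of class $\mathcal C^2$ with $\E X(p)^2=1$ and $\E\, d_pX(v)^2=|v|^2$. We put $K(p,q)=\E X(p)X(q)$ and call $X$ \emph{separating} if $|K(p,q)|<1$ for $p\ne q$. The induced \emph{chi-field} is $f_k=|Y|$, where $Y=(X_1,\dots,X_k)$ consists of independent copies of $X$.
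\end{definition}

For $t>0$ let $E^+=\{f_k\ge t\}$ and $E^-=\{f_k\le t\}$. \emph{With the sign $-$ we always assume $k>m$}, so that $f_k$ has no zeros almost surely \cite[Proposition 6.11]{AW}. Let $N^\pm$ be the number of critical points in $E^\pm$. Let $\mu^+$ count the local maxima in $E^+$, and $\mu^-$ the local minima in $E^-$. Write $b$, $b_0$, $b_0^{\mathbb B}$ and $\chi$ for the total Betti number, the number of components, the number of components homeomorphic to a ball, and the Euler characteristic. We compare
\begin{equation}\label{list}
\E N^\pm,\quad \E\mu^\pm,\quad \E b(E^\pm),\quad \E b_0(E^\pm),\quad \E b_0^{\mathbb B}(E^\pm),\quad \E\chi(E^\pm)
\end{equation}
with each other and with $P_k^\pm(t)=\P(E^\pm\ne\emptyset)$. For the sign $+$, this is the chain of \cite[Theorem 6]{MS}. The last member of \eqref{list} is known explicitly \cite{Wor,Tay} in terms of the Lipschitz--Killing curvatures $\mathcal L_j$ and a chi variable $\chi_k$:
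\begin{equation}\label{EC}
\E\chi(E^\pm)=\sum_{j=0}^m\frac{\mathcal L_j(M)}{(2\pi)^{j/2}}\Big(\mp\frac d{dt}\Big)^j\,\P(\pm\chi_k\ge\pm t).
\end{equation}
Define
\[
\Delta_k^\pm(t)=\E N^\pm-P_k^\pm(t),\qquad \Delta^\pm_{k,\loc}(t)=\E N^\pm-\E\mu^\pm .
\]
By Lemma \ref{morse}, the largest difference between two members of \eqref{list} lies between $\Delta^\pm_{k,\loc}$ and $3\Delta^\pm_{k,\loc}$. When $P_k^\pm$ is added to the list, it lies between $\Delta_k^\pm$ and $3\Delta_k^\pm$. So $\Delta_k^\pm$ is the error of the whole chain, up to a factor $3$.

\begin{definition}\label{rate}
Let $X$ be separating. For $p\ne q$ write $K=K(p,q)$ and $\sigma^2=\operatorname{Var}(X(q)\mid X(p),d_pX)$. For $h\ge0$ set
\[
\Sigma_{pq}(h)=\frac{\sigma^2\big(|K|+\sqrt{1-h(1-K^2)}\big)^2}{(1-K^2)^2},\qquad
\Sigma(h)=\sup_{\substack{p\ne q\\ h(1-K^2)<1}}\Sigma_{pq}(h).
\]
For $\tau>0$ let $I(\tau)=\frac12(\tau-1-\log\tau)$ and
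\begin{equation}\label{J}
J(\tau)=\inf\Big\{I(w)+\frac{(\tau-w)^2}{2\tau\,\Sigma(w/\tau)}:\ \min(1,\tau)\le w\le\max(1,\tau)\Big\}.
\end{equation}
Put $\gamma(\tau)=J(\tau)/I(\tau)$ for $\tau\ne1$, and
\[
\gamma(0)=\frac12,\qquad \gamma(1)=\frac2{2+\Sigma(1)},\qquad
\gamma(\infty)=\min_{0\le h\le1}\Big\{h+\frac{(1-h)^2}{\Sigma(h)}\Big\}.
\]
Finally, $\gamma^+=\inf_{1<\tau<\infty}\gamma(\tau)$ and $\gamma^-=\inf_{0<\tau<1}\gamma(\tau)$.
\end{definition}

We will see that $\Sigma$ is bounded and bounded away from zero. Two of its values have a familiar meaning. The number $\Sigma(0)=\sup\sigma^2/(1-|K|)^2$ is the critical variance of \cite{TTA} for the two-sided field $\pm X$. The number $1+\Sigma(1)/2$ is the critical variance for the covariance $K^2$, which is that of $(f_k^2-k)/\sqrt{2k}$.

\begin{thm}\label{main}
Let $X$ be a separating normal field and let $0\le\delta<\gamma^\pm$. There is a constant $C$, depending only on $\delta$ and the law of $X$, such that
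\begin{equation}\label{power}
\Delta_k^\pm(t)\le C\,P_k^\pm(t)^{1+\delta}
\end{equation}
for all $t>0$ and all $k$, where $k\ge1$ for the sign $+$ and $k>m$ for the sign $-$. No such constant exists if $\delta>\gamma^\pm$. Moreover,
\begin{equation}\label{values}
\gamma^-=\min\Big\{\frac12,\frac2{2+\Sigma(1)}\Big\},\qquad
\begin{cases}\gamma^+=1/\Sigma(0)&\text{if }\Sigma(0)\ge2,\\[2pt]
\frac2{2+\Sigma(0)}\le\gamma^+\le\frac2{2+\Sigma(1)}&\text{if }\Sigma(0)\le2.\end{cases}
\end{equation}
\end{thm}

Optimality comes from our second result, which gives the exact exponent at each ratio $t^2/k$.

\begin{thm}\label{exact}
Let $X$ be a separating normal field. Let $(k,t)$ run through a sequence with $k\ge2$, $P_k^\pm(t)\to0$ and $t^2/k\to\tau\in[0,\infty]$. For the sign $-$, assume also $k\to\infty$. Then
\[
\Delta_k^\pm(t)=P_k^\pm(t)^{\,1+\gamma(\tau)+o(1)}.
\]
\end{thm}

The setting of \cite{MS} corresponds to the endpoint $\tau=\infty$. Some separation hypothesis is needed to compare with $P_k^\pm$, even for fixed $k$. For instance, if $X$ is a random spherical harmonic, critical points come in antipodal pairs and $P_k^\pm\le\frac12\E N^\pm$. The comparison within \eqref{list} does not need it. With $H_pX$ the Riemannian Hessian, put
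\[
\kappa=\max_{p\in M,\ |v|=1}\E\, H_pX(v,v)^2-1 .
\]

\begin{thm}\label{local}
Let $X$ be any normal field with $\kappa>0$. The conclusions of Theorems \ref{main} and \ref{exact} hold with $\Delta_k^\pm$, $P_k^\pm$ and $\Sigma$ replaced by $\Delta^\pm_{k,\loc}$, $\E N^\pm$ and the constant $\kappa$. The critical exponents are then
\[
\gamma^+=\min\Big\{\frac1\kappa,\frac2{2+\kappa}\Big\},\qquad
\gamma^-=\min\Big\{\frac12,\frac2{2+\kappa}\Big\}.
\]
\end{thm}

Here $\gamma(\infty)$ equals $1-\kappa/4$ for $\kappa\le2$ and $1/\kappa$ for $\kappa\ge2$. For $0<\kappa<2$, the uniform exponent $\gamma^+$ is thus strictly smaller than the fixed-$k$ exponent. Spherical harmonics of degree $l\ge2$ on $\S^2$ are an example, with $\kappa=\frac12-\frac1{l(l+1)}$.

In the upper tail, uniformity extends to all positive quadratic forms.

\begin{thm}\label{weighted}
Let $X$ be a separating normal field. There are $C,\delta>0$, depending only on the law of $X$, with the following property. For all $k\ge1$, all $\lambda_1,\dots,\lambda_k>0$ and all $t\ge(\sum\lambda_i)^{1/2}$, the field $f=(\sum\lambda_iX_i^2)^{1/2}$ satisfies
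\[
0\le\E\#\{df=0,\ f\ge t\}-\P\Big(\max_Mf\ge t\Big)\le C\,\P\Big(\max_Mf\ge t\Big)^{1+\delta}.
\]
\end{thm}

\begin{remark}
Our optimality statements concern the largest discrepancy in the chain. A particular difference, such as $P_k^\pm-\E\chi(E^\pm)$, may be smaller. We do not decide the endpoint $\delta=\gamma^\pm$, and we do not optimise the exponent in Theorem \ref{weighted}.
\end{remark}

For fixed $k$ and $t\to\infty$, an upper bound with an explicit exponent follows from \cite{TTA} on $M\times\S^{k-1}$, under the regularity assumptions made there. Lu and Kuriki \cite{LK} computed the corresponding critical radius for $m=1$, including the local values $1-\kappa/4$ and $1/\kappa$. Kuriki and Matsubara \cite{KM} expanded the Euler characteristic density for large $k$. Cheng \cite{Che} recently proved localisation estimates at high peaks of $\chi^2$ and $t$ fields with fixed degrees of freedom. His estimate for $t$ fields is governed by a small singular value, as is our Section \ref{small}. We know of no earlier bound of the form \eqref{power} that is uniform in $k$.

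Our proofs borrow two ideas from \cite{TTA}: counting the critical points that are not global extrema, and blowing up the diagonal. We then split the conditioned field into a scalar Gaussian field and an independent chi-field with $k-1$ degrees of freedom. These produce the two terms of \eqref{J}. A Sobolev inequality in dimension $m$ controls the chi part with constants free of $k$.

\subsection{Plan of the paper}
Section \ref{setting} fixes the notation. Section \ref{formula} gives the Kac--Rice formula for all $k$ and $m$, and Section \ref{study} studies $\gamma$. The upper bounds are proved in Section \ref{upper}, the lower bounds in Section \ref{lower}, and Theorem \ref{weighted} in Section \ref{weights}.

\section{Setting and Background}\label{setting}

\subsection{Notations}
\begin{enumerate}
\item We put $n=k-1$. The density of $\chi_k$ is $\rho_k$, and $\phi_k$ is the standard Gaussian density on $\R^k$. Bilinear forms are written as matrices in orthonormal bases, and $\one$ is the identity.
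\item Positive constants $C,c$ may depend on the law of $X$ and on auxiliary parameters such as $\e$. They do not depend on points, levels or weights. They do not depend on $k$ either, except in Section \ref{small}. ``Bounded moments'' means that each moment is bounded by such a constant.
\item Once a sign is chosen, a level $s>0$ is \emph{beyond} $t$ if $\pm(s-t)\ge0$. It is \emph{in the tail} if it is beyond $\sqrt k$.
\item We use the Borell--TIS inequality \cite[Theorem 2.1.1]{AT}: a bounded centred Gaussian process $Z$ with variances at most $v$ satisfies $\P(\sup|Z|\ge\E\sup|Z|+x)\le e^{-x^2/(2v)}$ for $x\ge0$. In particular $\|X\|_{\mathcal C^2}$ has a sub-Gaussian tail.
\end{enumerate}

\subsection{Definition of the main objects}
The variables $X(p)$, $d_pX$ and $G_p:=H_pX+X(p)\one$ are independent \cite[Section 12.2]{AT}, and $\kappa=\max\E G_p(v,v)^2$. For fixed $p$ define
\begin{align*}
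R_p(q)&=X(q)-\E[X(q)\mid X(p),d_pX],\\
V_p(q)&=\frac{X(q)-K(p,q)X(p)}{\sqrt{1-K(p,q)^2}}\qquad(q\ne p).
\end{align*}
Their variances are $\sigma^2$ and $1$. We use $V_p$ only for separating fields.

\begin{lemma}\label{reg}
Let $X$ be separating.
\begin{enumerate}
\item[(i)] We have $1-K(p,q)^2\ge c\,\dist(p,q)^2$, and
\[
\zeta_p:=\sup_{q\ne p}\frac{|R_p(q)|}{1-K(p,q)^2}\le C\|X\|_{\mathcal C^2}.
\]
\item[(ii)] For all $h\ge0$, $0<\kappa\le\Sigma(h)\le C$.
\item[(iii)] Let $V$ consist of $j$ independent copies of $V_p$, let $\xi$ be standard Gaussian in $\R^j$, let $\Lambda$ be a positive diagonal matrix and let $\theta\in\R$. Then, with $C$ independent of $j,\Lambda,\theta$,
\[
\E\sup_{q\ne p}e^{\theta V(q)^T\Lambda V(q)}\le C\,\E\Big[e^{\theta\xi^T\Lambda\xi}\big(1+|\theta\Lambda\xi|^{m+1}\big)\Big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Uniformly near the diagonal, $K=1-\frac12\dist^2+o(\dist^2)$. Away from it, $|K|$ stays away from $1$ by compactness. The field $R_p$ and its differential vanish at $p$, and $\|R_p\|_{\mathcal C^2}\le C\|X\|_{\mathcal C^2}$. Taylor's formula gives the bound on $\zeta_p$.

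(ii) The upper bound follows from (i). The Hessian of $R_p$ at $p$ is $G_p$. Hence $\Sigma_{pq}(h)\to\E G_p(v,v)^2$ as $q\to p$ in the direction $v$, and $\Sigma\ge\kappa$. If $\kappa=0$, then $X''=-X$ along unit speed geodesics. This gives $K=-1$ at time $\pi$, which is excluded.

(iii) Fix $r_0$ below the injectivity radius and a finite cover of $M$ by balls of radius $r_0/4$. Cover $M\setminus\{p\}$ by those balls that meet $\{\dist(p,\cdot)\ge r_0\}$, together with the cylinder $(0,r_0)\times\S^{m-1}$ of polar coordinates at $p$. Give the cylinder its product metric.

On each piece, $\E|\nabla V_p|^2\le C$. This is clear on the balls. On the cylinder, let $U(x)$ be the numerator of $V_p(\exp_px)$. Then $U(rv)/r=\int_0^1d_{urv}U(v)\,du$ has $\mathcal C^1$ norm at most $C\|X\|_{\mathcal C^2}$ in $(r,v)$. Its standard deviation is at least $c$ by (i), so the normalised field $V_p$ obeys the same kind of bound.

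On each piece we have Morrey's inequality
\[
\sup|F|^{m+1}\le C\int\big(|F|^{m+1}+|\nabla F|^{m+1}\big).
\]
Apply it to $F=\exp(\theta V^T\Lambda V/(m+1))$ and take expectations. Since $V_p$ has constant variance, $V(q)$ and $\nabla V(q)$ are independent. Given $V(q)$, the vector $V^T\Lambda\nabla V$ at $q$ is therefore centred Gaussian with variances at most $C|\Lambda V(q)|^2$. As $V(q)$ has the law of $\xi$, the claim follows.
\end{proof}

\section{An exact formula for critical points}\label{formula}

\subsection{The Kac--Rice formula for all $k$ and $m$}
Let $\Lambda$ be a positive diagonal matrix and $f=(Y^T\Lambda Y)^{1/2}$. For $y\in\R^k\setminus\{0\}$ put $\nu=\Lambda y/|\Lambda y|$. Let $\E_{p,y}$ be the Gaussian conditional expectation given $Y(p)=y$ and $\nu^Td_pY=0$. Under these conditions $p$ is critical, and $H_pf$ is a positive multiple of
\begin{equation}\label{Sgen}
S=\nu^TH_pY+\frac{(d_pY)^T\Lambda\, d_pY}{|\Lambda y|}.
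\end{equation}
The following formula is standard under stronger hypotheses; see \cite[Chapter 6]{AW} and \cite[Proposition 2.5]{Che}. We include a proof because we allow degenerate Hessian laws.

\begin{prop}\label{KR}
For every normal field, the critical points of $f$ in $\{f>0\}$ are almost surely nondegenerate. For every Borel $\alpha\ge0$,
\[
\E\sum_{\substack{d_pf=0\\ f(p)>0}}\alpha(p,Y)=(2\pi)^{-m/2}\int_M\int_{\R^k}\E_{p,y}\big[\alpha(p,Y)|\det S|\big]\,\phi_k(y)\,dy\,dp.
\]
\end{prop}

\begin{proof}
These critical points correspond to the zeros $x=(p,y)$ of
\[
\Phi(x)=(Y(p)-y,\ \nu^Td_pY),
\]
written in a local orthonormal frame. This is a $\mathcal C^1$ Gaussian field, and $\Phi(x)$ has identity covariance and density $(2\pi)^{-m/2}\phi_k(y)$ at $0$. Since $d_y\nu=(\one-\nu\nu^T)\Lambda/|\Lambda y|$, a Schur complement gives $|\det d_x\Phi|=|\det S|$ at a zero.

Fix $x_0$ and regress $Y$ on $\xi=\Phi(x_0)-\E\Phi(x_0)$, with independent residual $Y_0$. Then $\Phi=\Phi_0+L\xi$, where $\Phi_0$ depends only on $Y_0$, and the deterministic matrix $L(x)$ is invertible near $x_0$. There the zeros are the solutions of $T(x)=\xi$, with $T=-L^{-1}\Phi_0$.

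Condition on $Y_0$. Sard's theorem for $\mathcal C^1$ maps in equal dimensions gives nondegeneracy. By the area formula, the expected sum over these zeros is
\[
\int\E\Big[\big(\alpha\,|\det d_x\Phi|\big)\big|_{\xi=T(x)}\ \frac{\phi_{k+m}(T(x))}{|\det L(x)|}\Big]dx .
\]
The fraction is the conditional density of $\Phi(x)$ at $0$ given $Y_0$, so Bayes' formula gives the stated integrand. Countably many such neighbourhoods cover the parameter space.
\end{proof}

From now until Section \ref{weights}, $\Lambda=\one$. For weights depending only on $(p,f_k)$, rotation invariance lets us take $y=se_1$ and integrate against $\rho_k(s)\,ds$. Write $\P_{p,s}$ and $\E_{p,s}$ for this conditional law and its expectation. We recover the representation of Worsley \cite{Wor},
\begin{equation}\label{S}
S=G+\frac{BB^T}{s}-s\one .
\end{equation}
Here $G$ has the law of $G_p$, and $B$ is an independent standard Gaussian $m\times n$ matrix with columns $d_pX_2,\dots,d_pX_k$. If $X$ is separating, the whole conditioned field is
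\begin{equation}\label{field}
f_k(q)^2=\big(sK+R(q)\big)^2+(1-K^2)|V(q)|^2,\qquad K=K(p,q),
\end{equation}
where $R$ is a copy of $R_p$ and $V$ consists of $n$ copies of $V_p$, all independent.

\begin{remark}
In particular, for all $k,m\ge1$ and an independent $\chi_k$,
\[
\E N^+=(2\pi)^{-m/2}\int_M\E\Big[1_{\{\chi_k\ge t\}}\,\chi_k^{-m}\big|\det(BB^T+\chi_kG_p-\chi_k^2\one)\big|\Big]dp .
\]
In \cite[Theorem 16]{MS}, stated for $k>m$, the factor $\chi_k^{-m}$ is averaged separately. It has to stay inside the expectation, because conditioning on the gradient changes the law of $|Y(p)|$. As a check, take $X=\xi_1\cos p+\xi_2\sin p$ on the circle, $k=2$ and $t\downarrow0$. There are exactly four critical points. The formula above gives $4$, while the factorised one gives $\pi(2\sqrt2-1)$.
\end{remark}

\subsection{The connection with topology}
By Proposition \ref{KR}, a given $t>0$ is almost surely a regular value. Morse theory \cite{Mil} then applies to $E^\pm$, after a small $\mathcal C^2$ perturbation to a smooth function.

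\begin{lemma}\label{morse}
Formula \eqref{EC} holds. Each member of \eqref{list} lies between $\E N^\pm-3\Delta^\pm_{k,\loc}$ and $\E N^\pm$, and $\Delta^\pm_{k,\loc}\le\Delta_k^\pm=\E(N^\pm-1)_+$.
\end{lemma}

\begin{proof}
For the inequalities we argue as in \cite{Gay} and drop the signs. We have $b_0^{\mathbb B}\le b_0\le b\le N$ and $0\le N-\chi\le2(N-\mu)$. Consider a component with $j$ critical points not counted by $\mu$. If $j=0$, it is a ball with one critical point. If $j\ge1$, it has at most $j+1$ points counted by $\mu$, hence at most $3j$ critical points. So $N-b_0^{\mathbb B}\le3(N-\mu)$. Finally, $E\ne\emptyset$, $N\ge1$ and $\mu\ge1$ are equivalent.

We check \eqref{EC} under our hypotheses. Let $H_j$ be the Hermite polynomials. The algebraic computation in the proof of \cite[Theorem 12.4.1]{AT} gives
\[
\int_M\E\det(x\one-G_p)\,dp=\sum_j(2\pi)^{(m-j)/2}\mathcal L_j(M)H_j(x),
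\]
where only $j\equiv m\pmod 2$ occur. A principal minor of order $i$ of $BB^T$ has mean $(n)_i=n(n-1)\cdots(n-i+1)$. Diagonalise $G$, expand the determinant and use $H_j'=jH_{j-1}$. This shows that $(2\pi)^{-m/2}\rho_k(s)\int_M\E_{p,s}\det(-S)\,dp$ equals
\[
\sum_j\frac{\mathcal L_j(M)}{(2\pi)^{j/2}}\,\rho_k(s)\sum_{i=0}^j\binom ji\frac{(n)_i}{(-s)^i}H_{j-i}(s)
=\sum_j\frac{\mathcal L_j(M)}{(2\pi)^{j/2}}(-1)^j\rho_k^{(j)}(s),
\]
by Leibniz's rule. Integrate over the levels beyond $t$. For the sign $-$, multiply by $(-1)^m$ and note that $\rho_k^{(j-1)}(0)=0$ for $1\le j\le m<k$.
\end{proof}

On the two-sphere of radius $r$ with $k=2$, \eqref{EC} gives $(2+2r^2H_2(t))e^{-t^2/2}$. This agrees with \cite[Theorem 6]{MS}; the constant $-2$ in \cite[Theorem 4]{MS} should be $+2$.

We now express the errors as Kac--Rice integrals. Under $\P_{p,s}$, consider the events
\begin{align*}
\mathcal B&=\{\pm(f_k(q)-s)\ge0\text{ for some }q\ne p\},\\
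\mathcal B_\loc&=\{\pm(|B^Tv|^2+sG(v,v)-s^2)\ge0\text{ for some unit }v\}.
\end{align*}
The first says that $p$ is not the unique global maximum (or minimum). The number of such critical points in $E^\pm$ lies between $(N^\pm-1)_+$ and $2(N^\pm-1)_+$. Therefore
\begin{equation}\label{defect}
\Delta_k^\pm(t)\le(2\pi)^{-m/2}\int_M\int_{s\text{ beyond }t}\rho_k(s)\,\E_{p,s}\big[|\det S|\,1_{\mathcal B}\big]\,ds\,dp\le2\Delta_k^\pm(t).
\end{equation}
With $\mathcal B_\loc$ in place of $\mathcal B$, the middle term equals $\Delta^\pm_{k,\loc}(t)$.

\section{A study of the exponent}\label{study}

\begin{lemma}\label{gamma}
Let $\Sigma$ be as in Definition \ref{rate}, or a positive constant. Then $0\le J\le I$, and $J(\tau)$ does not decrease as $\tau$ moves away from $1$. The function $\gamma$ is continuous on $[0,\infty]$, and \eqref{values} holds.
\end{lemma}

\begin{proof}
\emph{Monotonicity.} Taking $w=\tau$ gives $J\le I$. The function $\Sigma$ is nonincreasing. Put $\beta=\sqrt{1-h(1-K^2)}$, so that
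\begin{equation}\label{beta}
\beta-|K|=\frac{(1-h)(1-K^2)}{|K|+\beta}.
\end{equation}
Then $D(h):=(1-h)^2/(2\Sigma(h))$ is the infimum of $(\beta-|K|)^2/(2\sigma^2)$ over the admissible pairs with $\sigma>0$. So $D$ does not decrease as $h$ moves away from $1$. This is also clear for constant $\Sigma$.

The second term in \eqref{J} is $\tau D(w/\tau)$. For fixed $w$ it does not decrease as $\tau$ moves away from $w$: use the monotonicity of $D$ when $\tau\ge w$, and that of $\Sigma$ when $\tau\le w$. Moving $\tau$ away from $1$ also admits new values of $w$, but these cost at least the old $I(\tau)\ge J(\tau)$. This proves the monotonicity of $J$.

\emph{Continuity.} By Lemma \ref{reg}(i), the functions $\sqrt{\Sigma_{pq}}$ are uniformly H\"older on $[0,1]$. The pairs excluded at $h=1$ have $\Sigma_{pq}(1)=0$, and the others remain admissible near $1$. Together with monotonicity, this shows that $\Sigma$ is continuous at every point of $[0,1]$, from both sides at $1$.

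Write $w=1+u(\tau-1)$ with $u\in[0,1]$. Then
\begin{equation}\label{aa}
\gamma(\tau)=\inf_u\Big\{a_1+\frac{a_2}{\Sigma(h)}\Big\},\qquad
(a_1,a_2,h)=\Big(\frac{I(w)}{I(\tau)},\ \frac{(\tau-w)^2}{2\tau I(\tau)},\ \frac w\tau\Big).
\end{equation}
This triple extends continuously to $(\tau,u)\in(0,\infty]\times[0,1]$. It equals $(u^2,2(1-u)^2,1)$ at $\tau=1$ and $(u,(1-u)^2,u)$ at $\tau=\infty$. Hence \eqref{aa} also holds at these two points, and $\gamma$ is continuous at every point of $[1,\infty]$.

For $0<\tau<1$, the monotonicity of $D$ gives $J(\tau)=\inf_{h\ge1}\{I(\tau h)+\tau D(h)\}$. So $J(\tau)+\frac12\log\tau$ is concave, and thus continuous, on $(0,1)$.

As $\tau\to0$, the choice $w=\sqrt\tau$ gives $\limsup\gamma\le\frac12$. Conversely, if $w\le\tau^{1/2-\e}$, then $I(w)\ge(\frac12-\e-o(1))I(\tau)$. For larger $w$, the second term of \eqref{J} is at least $c\tau^{-2\e}$. Thus $\gamma(\tau)\to\frac12$.

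\emph{The infima.} The upper bounds in \eqref{values} follow from the values at $0,1,\infty$. For the lower bounds, let $v>0$, $d=2/(2+v)$ and
\[
\psi(h)=(1-d)h^{1/(1-d)}-h+d.
\]
The inequality $1+\log x\le x$ gives
\[
2I(\tau h)-2dI(\tau)=\tau(h-d)-(1-d)\big(1+\log(\tau h^{1/(1-d)})\big)\ge-\tau\psi(h).
\]
We have $\psi(1)=\psi'(1)=0$ and $\psi''(h)=\frac2v\,h^{(2-v)/v}$. So $\psi(h)\le(1-h)^2/v$ if $v\le2$ and $h\le1$, or if $v\ge2$ and $h\ge1$. In these two cases,
\begin{equation}\label{key}
I(\tau h)+\frac{\tau(1-h)^2}{2v}\ge\frac2{2+v}\,I(\tau).
\end{equation}
For $\tau<1$ take $v=\max\{2,\Sigma(1)\}$. For $\tau>1$ and $\Sigma(0)\le2$ take $v=\Sigma(0)$. For $\tau>1$ and $\Sigma(0)\ge2$, take $v=2$ and multiply \eqref{key} by $2/\Sigma(0)\le1$ to get $J\ge I/\Sigma(0)$.
\end{proof}

\section{Uniform bounds at high and low thresholds}\label{upper}

\subsection{Elementary estimates}
Put
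\[
\ell(s)=kI(s^2/k),\qquad \omega(s)=1+\ell(s)+\sqrt k/s .
\]
By Stirling's formula, $\rho_k(s)$ is comparable to $(\sqrt k/s)e^{-\ell(s)}$, with absolute constants. We have $\ell(\sqrt k)=0$, $\ell'(s)=(s-\sqrt k)(1+\sqrt k/s)$ and $\ell''(s)=1+k/s^2\ge1$. Hence
\begin{equation}\label{poly}
|s-\sqrt k|+s/\sqrt k+1/s\le C\omega(s),\qquad |\ell'(s)|\le C\omega(s)^2 .
\end{equation}
Also $\omega(y)\le2\omega(s)$ for $y$ between $\sqrt k$ and $s$. If $|s'-s|\le\frac12\omega(s)^{-2}$, then $|s'/s-1|\le\frac12\omega(s)^{-1}$, and so
\begin{equation}\label{near}
|\ell(s')-\ell(s)|\le C,\qquad \rho_k(s')\ge c\,\omega(s)^{-1}e^{-\ell(s)} .
\end{equation}
Powers of $\omega$ are negligible. Indeed $\sqrt k/s\le e^{1/2+\ell(s)/k}$, so for all $a,\e>0$ there is $k_0$ such that
\begin{equation}\label{absorb}
\omega(s)^a\le Ce^{\e\ell(s)}\qquad\text{if }s\ge\sqrt k\ \text{ or }\ k\ge k_0 .
\end{equation}
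The matrix $(BB^T-k\one)/\sqrt k$ has bounded moments. By \eqref{S},
\begin{equation}\label{W}
S=(1+\sqrt k/s)\big((\sqrt k-s)\one+W\big),
\end{equation}
where $W$ has bounded moments. In particular, so does $\omega(s)^{-2m}\det S$.

Let $t$ be in the tail and $0<\e<\frac12$, with $k\ge k_0(\e)$ for the sign $-$. For $s$ beyond $t$ we have $\ell(s)\ge\ell(t)+(s-t)^2/2$, whence
\begin{equation}\label{int}
\int_{s\text{ beyond }t}\omega(s)^C\rho_k(s)\,ds\le Ce^{-(1-\e)\ell(t)} .
\end{equation}
Combining this with Proposition \ref{KR}, \eqref{near} and \eqref{absorb}, we get
\begin{equation}\label{size}
ce^{-(1+\e)\ell(t)}\le\P(\pm\chi_k\ge\pm t)\le P_k^\pm(t)\le\E N^\pm\le Ce^{-(1-\e)\ell(t)} .
\end{equation}

\subsection{Critical points that are not global extrema}

\begin{prop}\label{beaten}
Let $X$ be separating and $0<\e<\frac12$. For $s$ in the tail,
\[
\P_{p,s}(\mathcal B)\le C\omega(s)^C\exp\big(-(1-\e)\,kJ(s^2/k)\big).
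\]
For any normal field with $\kappa>0$, the same holds for $\mathcal B_\loc$ with $\Sigma\equiv\kappa$.
\end{prop}

\begin{proof}
We treat the two independent parts of \eqref{field} in turn.

\emph{The chi part.} Let $V^*=\sup|V|$ for the sign $+$, and $V^*=\inf|V|$ for the sign $-$. For $y$ in the tail, take $\theta=\frac12(1-k/y^2)$ in Lemma \ref{reg}(iii). Markov's inequality gives
\begin{equation}\label{chipart}
\begin{aligned}
\P(\pm V^*\ge\pm y)&\le Ce^{-\theta y^2}(1-2\theta)^{-n/2}\big(1+|\theta y|^{m+1}\big)\\
&\le C\omega(y)^Ce^{-\ell(y)} .
\end{aligned}
\end{equation}
Here we used $e^{-\theta y^2}(1-2\theta)^{-n/2}=(\sqrt k/y)e^{-\ell(y)}$ and $2\theta y=\ell'(y)$.

\emph{The Gaussian part.} Let $y\ne s$ lie between $\sqrt k$ and $s$, and put $h=y^2/s^2$. Suppose that $\mathcal B$ occurs at $q$ and that $\pm V^*<\pm y$. Then \eqref{field} gives $h(1-K^2)<1$ and $\pm(|sK+R(q)|-s\beta)\ge0$. By \eqref{beta}, $\pm(\beta-|K|)>0$. So $|R(q)|\ge s\big|\beta-|K|\big|$, that is,
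\[
|Z(q)|\ge s|1-h|,\qquad Z(q):=\frac{(|K|+\beta)R(q)}{1-K^2}.
\]
On the set $\{q\ne p:h(1-K^2)<1\}$, the Gaussian process $Z$ has variance at most $\Sigma(h)$, and $\E\sup|Z|\le2\E\zeta_p\le C$. We apply Borell--TIS, using $(x-C)_+^2\ge(1-\e)x^2-C^2/\e$ and $\Sigma\ge\kappa$:
\begin{equation}\label{gausspart}
\P\big(\sup|Z|\ge s|1-h|\big)\le C\exp\Big(-(1-\e)\frac{s^2(1-h)^2}{2\Sigma(h)}\Big).
\end{equation}
For $y=s$ we use the trivial bound $1$, which has the same form.

\emph{Combination.} We may assume $s\ne\sqrt k$. Choose a monotone sequence $y_0=\sqrt k,\dots,y_r=s$ with $r=\lceil\ell(s)\rceil$ and $\ell(y_j)-\ell(y_{j-1})\le1$. The event $\pm V^*\ge\pm s$ is covered by \eqref{chipart}, since $J\le I$. Otherwise let $j$ be the first index with $\pm V^*<\pm y_j$. A given index $j$ has probability at most $C\omega(s)^Ce^{-\ell(y_j)}$. This follows from \eqref{chipart} at $y_{j-1}$, and is trivial for $j=0$.

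By independence we may multiply this bound by \eqref{gausspart} with $y=y_j$. For $\tau=s^2/k$ and $w=y_j^2/k$,
\[
\ell(y_j)+\frac{s^2(1-h)^2}{2\Sigma(h)}=k\Big(I(w)+\frac{(\tau-w)^2}{2\tau\Sigma(w/\tau)}\Big)\ge kJ(\tau).
\]
Summing over the $r+1\le2\omega(s)$ indices proves the claim.

For $\mathcal B_\loc$, use the index set $\S^{m-1}$, with $V(v)=B^Tv$ and $Z(v)=G(v,v)$. Morrey's inequality on the sphere gives \eqref{chipart} as before. On $\mathcal B_\loc\cap\{\pm V^*<\pm y\}$ we have $\sup|Z|\ge s|1-h|$, and $Z$ has variance at most $\kappa$. The rest is unchanged.
\end{proof}

Apply H\"older's inequality with exponents $1/\e$ and $1/(1-\e)$ in \eqref{defect}. Then use Proposition \ref{beaten}, the monotonicity of $J$, \eqref{int} and $\gamma\le1$. For $t$ in the tail, with $k\ge k_0(\e)$ for the sign $-$, we obtain
\begin{equation}\label{up}
\Delta_k^\pm(t)\le C\exp\Big(-\big(1+\gamma(t^2/k)-3\e\big)\,\ell(t)\Big).
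\end{equation}
The same holds for $\Delta^\pm_{k,\loc}$ with $\Sigma\equiv\kappa$.

\subsection{Low thresholds with few degrees of freedom}\label{small}
Finitely many values of $k$ remain in the lower tail. In this subsection constants may depend on $k$.

\begin{prop}\label{fixed}
Fix $k>m$ and $\e>0$, and put $d=k-m$. For any normal field and small $t$, we have $\E N^-\ge ct^d$ and $\Delta^-_{k,\loc}(t)\le Ct^{3d/2-\e}$. If $X$ is separating, then also $\Delta_k^-(t)\le Ct^{3d/2-\e}$ and $P_k^-(t)\ge ct^d$.
\end{prop}

\begin{proof}
For $s\le1$, the quantity $\rho_k(s)|\det S|$ is comparable to $s^{d-1}|\det(sS)|$. Under $\P_{p,s}$, both $\det(sS)$ and $\|Y\|_{\mathcal C^2}$ have bounded moments. As $s\to0$, $\E_{p,s}\det(sS)\to\E\det BB^T>0$ uniformly in $p$. This gives $\E N^-\ge ct^d$.

Fix a small $\eta>0$. On the event $\|Y\|_{\mathcal C^2}\le t^{-\eta}$, let $N'$ count the critical points $p\in E^-$ with
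\[
\min_{|v|=1}|d_pY(v)|\ge t^{1/2-2\eta}.
\]
Off this event put $N'=0$. Under $\P_{p,s}$ the minimum is the least singular value of $B$. It is at most $x$ with probability at most $Cx^d$, because the reciprocal of each diagonal entry of $(BB^T)^{-1}$ has law $\chi_d^2$. Proposition \ref{KR} and H\"older's inequality give
\begin{equation}\label{soft}
\E(N^--N')\le Ct^d\,t^{d(1/2-2\eta)(1-\eta)} .
\end{equation}

Follow a unit speed geodesic from a point $p$ counted by $N'$, and let $a=|Y'(0)|\ge t^{1/2-2\eta}$. Up to time $\sqrt t$ we have $a/2\le|Y'|\le2a$ and $|Y|\le t+2a\sqrt t$. For small $t$ it follows that
\[
\tfrac12(|Y|^2)''\ge\tfrac14a^2-t^{-\eta}(t+2a\sqrt t)\ge a^2\big(\tfrac14-t^{3\eta}-2t^\eta\big)>0 .
\]
So $p$ is a local minimum, and no other critical point lies within distance $\sqrt t$. In particular \eqref{soft} bounds $\Delta^-_{k,\loc}$.

The balls of radius $t$ around the points counted by $N'$ are at mutual distance at least $\sqrt t/2$, and $f_k\le2t^{1-\eta}$ on them. If $X$ is separating, Lemma \ref{reg}(i) bounds the density of $(Y(p),Y(q))$ by $C\dist(p,q)^{-k}$. Hence
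\begin{align*}
t^{2m}\,\E[N'(N'-1)]&\le C\iint_{\dist(p,q)\ge\sqrt t/2}\P\big(f_k(p),f_k(q)\le2t^{1-\eta}\big)\,dp\,dq\\
&\le Ct^{2k(1-\eta)-d/2}.
\end{align*}
Since $(N^--1)_+\le(N^--N')+N'(N'-1)$, the bound on $\Delta_k^-$ follows for small $\eta$. Using it with $\e<d/2$ gives $P_k^-=\E N^--\Delta_k^-\ge ct^d$.
\end{proof}

\subsection{Proof of the upper bounds in Theorems \ref{main} and \ref{local}}
Given $\delta<\gamma^\pm$, choose $\e$ with $(1+\delta)(1+\e)\le1+\gamma^\pm-3\e$. Then \eqref{size} and \eqref{up} prove \eqref{power} for $t$ in the tail, provided $k\ge k_0$ for the sign $-$. For $m<k<k_0$ and small $t$, it follows from Proposition \ref{fixed}, since $\delta<\gamma^-\le\frac12$.

In all remaining cases $P_k^\pm(t)\ge c$. It is then enough to bound the expected number of critical points in $\{f_k>0\}$ uniformly in $k$. For $k\ge k_0$, apply \eqref{size} at $t=\sqrt k$ with both signs. For each smaller $k$ the expectation is finite: $BB^T$ has rank at most $n$, so $\E_{p,s}|\det S|=O(s^{-n})$ as $s\to0$, while $\rho_k(s)=O(s^n)$.

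The same proof applies to $\Delta^\pm_{k,\loc}$ and $\E N^\pm$. The values of $\gamma^\pm$ are given by Lemma \ref{gamma}.\qed

\section{Exact asymptotics of the error}\label{lower}

\subsection{Proof of Theorem \ref{exact} and of its local version}
Along the given sequence, \eqref{size} shows that $t$ is eventually in the tail and that $L:=\ell(t)\to\infty$. It also shows that $P_k^\pm(t)$ and $\E N^\pm$ are both $e^{-(1+o(1))L}$. The upper bound follows from \eqref{up} and the continuity of $\gamma$.

For the lower bound, restrict \eqref{defect} to the levels $s$ beyond $t$ with $|s-t|\le\frac12\omega(t)^{-2}$. Uniformly in these levels,
\[
\ell(s)=L+O(1),\qquad \tau_s:=s^2/k\to\tau,\qquad \omega:=\omega(s)=e^{o(L)} .
\]
By \eqref{near}, the integral of $\rho_k$ over them is at least $e^{-(1+o(1))L}$. Given $\e>0$, it therefore suffices to prove
\begin{equation}\label{goal}
\E_{p,s}\big[|\det S|\,1_{\mathcal B}\big]\ge e^{-(\gamma(\tau)+\e+o(1))L}
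\end{equation}
uniformly for $p$ in some fixed ball.

Note that $|s-\sqrt k|\to\infty$. Indeed $\ell(s)\le\frac52(s-\sqrt k)^2$ for $s\ge\sqrt k/2$, and smaller $s$ occur only when $k\to\infty$. So \eqref{W} gives $|\E_{p,s}\det S|\ge1$ eventually.

\emph{Step 1: a square inside $\mathcal B$.} Suppose $\tau>0$. By \eqref{aa}, we can choose $u\in[0,1]$ and $p\ne q$ such that, at $(\tau,u)$,
\[
\sigma>0,\qquad h(1-K^2)<1,\qquad a_1+a_2/\Sigma_{pq}(h)<\gamma(\tau)+\e .
\]
These inequalities persist uniformly when $p$ varies in a small ball. Constants may now depend on these choices. Put
\[
w=1+u(\tau_s-1),\quad h_s=w/\tau_s,\quad y_0=\sqrt{kw},\quad z_0=s(\beta-|K|),
\]
where $\beta=\sqrt{1-h_s(1-K^2)}$. Since $h_s\to h$, eventually $\beta\ge c$. By \eqref{beta} and \eqref{poly}, $|y_0-\sqrt k|+|z_0|\le C\omega^2$.

Let $y=|V(q)|$, and let $z=R(q)$ if $K\ge0$ and $z=-R(q)$ otherwise. These variables are independent, with laws $\chi_n$ and $N(0,\sigma^2)$. By \eqref{field},
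\[
f_k(q)^2=(s|K|+z)^2+(1-K^2)y^2,
\]
which equals $s^2$ at $(y_0,z_0)$. Let $\mathcal Q$ be the square with opposite vertices $(y_0,z_0)$ and $(y_0\pm\eta,z_0\pm\eta)$, where $\eta=\omega^{-2}/8$. Both $y$ and $s|K|+z$ are eventually positive on $\mathcal Q$. Hence $\{(y,z)\in\mathcal Q\}\subset\mathcal B$.

For $k\ge2$, the density $\rho_n(y)$ is comparable to $(\sqrt k/y)\rho_k(y)$. By \eqref{near} and \eqref{beta}, the density of $(y,z)$ on $\mathcal Q$ is at least
\begin{equation}\label{dens}
c\,\omega^{-C}\exp\Big(-kI(w)-\frac{k(\tau_s-w)^2}{2\tau_s\Sigma_{pq}(h_s)}\Big)\ge e^{-(\gamma(\tau)+\e+o(1))L}.
\end{equation}

\emph{Step 2: the determinant on the square.} The function $\Pi(y,z)=\E_{p,s}[\det S\mid y,z]$ is a polynomial of degree at most $2m$. To see this, write the regressions $G=zG_0+G'$ and $B=aV(q)^T+B'$, with deterministic $G_0$ and $a\in\R^m$. The law of $B'$ is invariant under right multiplication by $O(n)$, so we may replace $V(q)$ by $ye_1$ in \eqref{S}.

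All norms on polynomials of degree at most $2m$ in two variables are equivalent. Rescaling $\mathcal Q$ to the unit square, we get for all $(y,z)$
\[
|\Pi(y,z)|\le C\Big(1+\frac{|y-y_0|+|z-z_0|}\eta\Big)^{2m}\eta^{-2}\int_{\mathcal Q}|\Pi| .
\]
The variables $y-\sqrt k$ and $z$ have bounded moments. Taking expectations gives
\[
1\le|\E_{p,s}\det S|\le C\omega^C\int_{\mathcal Q}|\Pi| .
\]
By Jensen's inequality, the left side of \eqref{goal} is at least $\int_{\mathcal Q}|\Pi|$ times the minimum of the density on $\mathcal Q$. With \eqref{dens}, this proves \eqref{goal} for $\tau>0$.

\emph{Step 3: the local version and $\tau=0$.} On a small ball choose a unit vector field $v$ such that $\kappa_p=\E G_p(v,v)^2$ is as close to $\kappa$ as we wish. Use instead
\[
y=|B^Tv|,\qquad z=G(v,v),\qquad y_0=\sqrt{kw},\qquad z_0=s-y_0^2/s .
\]
Again $|y_0-\sqrt k|+|z_0|\le C\omega^2$, and now $\{(y,z)\in\mathcal Q\}\subset\mathcal B_\loc$. The density on $\mathcal Q$ is at least the left side of \eqref{dens} with $\kappa_p$ in place of $\Sigma_{pq}(h_s)$. Step 2 is unchanged. This proves the local version for $\tau>0$.

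For $\tau=0$, take $w=\sqrt{\tau_s}$ in this construction. The exponent in \eqref{dens} becomes $-kI(\sqrt{\tau_s})-O(k)=-(\frac12+o(1))L$. Thus $\Delta^-_{k,\loc}\ge e^{-(3/2+o(1))L}$. Since $\Delta_k^-\ge\Delta^-_{k,\loc}$, this settles $\tau=0$ in both versions.\qed

\subsection{Optimality in Theorems \ref{main} and \ref{local}}
Let $\delta>\gamma^\pm$. Choose $\tau\in(0,\infty)$ with $\pm(\tau-1)>0$ and $\gamma(\tau)<\delta$. Take $t=\sqrt{\tau k}$ and let $k\to\infty$. Then $P_k^\pm\le\E N^\pm\to0$ by \eqref{size}, and Theorem \ref{exact} gives $\Delta_k^\pm/(P_k^\pm)^{1+\delta}\to\infty$. The local case is identical.\qed

\section{Weighted chi-fields}\label{weights}

We prove Theorem \ref{weighted}. Rescale so that $\sum\lambda_i^2=1$. Put $\Lambda=\operatorname{diag}(\lambda_i)$, $Q(y)=y^T\Lambda y$ and $\lambda=\max\lambda_i$. Let $y$ be standard Gaussian in $\R^k$, and set
\[
x=t^2-\tr\Lambda\ge0,\qquad L=\min\{x^2,x/\lambda\},\qquad P_0=\P(Q(y)\ge t^2).
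\]
Fix $p$. Given $y$, let $Y$ have the conditional law of Proposition \ref{KR}. Let $\mathcal A$ be the event that $Q(Y(q))\ge Q(y)\ge t^2$ for some $q\ne p$. As in \eqref{defect}, and because $P_0\le\P(\max f\ge t)$, it suffices to show
\begin{equation}\label{wgoal}
\E\big[|\det S|\,1_{\mathcal A}\big]\le CP_0^{1+\delta}.
\end{equation}

\emph{Step 1: $P_0\ge ce^{-CL}$.} This estimate is known (see \cite{ZZ}), and the proof is short. Let $\tilde\P$ give the coordinates $y_i$ variances $1+a_i$. Take either $a_i=x\lambda_i$ for all $i$, or $a_i=x/\lambda$ on one coordinate of largest weight and $0$ elsewhere. For one of these choices, the relative entropy $\frac12\sum(a_i-\log(1+a_i))$ is at most $L/2$.

Under $\tilde\P$, the variable $Q-t^2$ is centred with kurtosis at most $15$. H\"older's inequality then gives $\tilde\P(Q\ge t^2)\ge1/60$. The entropy inequality yields $\frac1{60}\log(1/P_0)\le L/2+\log2$.

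\emph{Step 2: $1_{\{Q(y)\ge t^2\}}\det S$ has bounded moments.} Given $y$, the matrix $(d_pY)^T\Lambda\,d_pY$ has mean $(\tr\Lambda-\nu^T\Lambda\nu)\one$. Its entries are quadratic in Gaussian variables, with variances at most $2$. Also $|\Lambda y|\,\nu^TH_pY$ has the law of $|\Lambda y|G_p-Q(y)\one$. Since $Q(y)-\tr\Lambda$ and $|\Lambda y|$ have bounded moments, so does $|\Lambda y|S$, by \eqref{Sgen}.

It remains to control small values of $|\Lambda y|$. For $\e>0$ put $z_i=\lambda_i/\e$. Markov's inequality for $\exp\big(\frac12\sum(z_i(y_i^2-1)-z_i^2y_i^2)\big)$ gives
\[
\P\big(Q(y)\ge\tr\Lambda,\ |\Lambda y|\le\e\big)\le e^{1/2}\prod_i\big(e^{z_i}(1-z_i+z_i^2)\big)^{-1/2}.
\]
For $z\ge0$ we have $e^z(1-z+z^2)=\sum_j(j-1)^2z^j/j!\ge\cosh z$. The function $\log\cosh\sqrt{\,\cdot\,}$ is concave and vanishes at $0$, so $\prod\cosh z_i\ge\cosh(1/\e)$. The probability is therefore at most $Ce^{-1/(2\e)}$, which proves the claim.

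\emph{Step 3: $\P(\mathcal A)\le CP_0^{1+c}$.} Let $V$ consist of $k$ independent copies of $V_p$. Given $y$, we have $Y=Ky+\sqrt{1-K^2}\,V'$, where $V'$ is the residual of $V$ after regression on $\nu^Td_pY$. The field $R=\sqrt{1-K^2}\,\nu^TV'$ has the law of $R_p$, and
\[
\frac{Q(Y(q))-Q(y)}{1-K^2}=Q(V'(q))+\frac{2K|\Lambda y|R(q)}{1-K^2}-Q(y).
\]
Put $\zeta=\sup|R|/(1-K^2)$. On $\mathcal A$, either $\sup Q(V')\ge\tr\Lambda+x/2$ or $|\Lambda y|\zeta\ge x/4$.

For the first event, note that $V$ is the sum of $V'$ and an independent centred field. Jensen's inequality and Lemma \ref{reg}(iii) give, for $0\le\theta\le1/(4\lambda)$,
\[
\E\big[\sup e^{\theta Q(V')}\mid y\big]\le\E\sup e^{\theta Q(V)}\le C(1+\theta)^{m+1}e^{\theta\tr\Lambda+2\theta^2}.
\]
Take $\theta=\frac18\min\{x,1/\lambda\}\le\sqrt L$. Then $2\theta^2-\theta x/2\le-L/32$, so the first event has conditional probability at most $Ce^{-cL}$.

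For the second event, Gaussian concentration gives
\[
\P\big(|\Lambda y|>1+A\lambda\sqrt L\big)\le e^{-A^2L/2}.
\]
By Step 1, this is at most $CP_0^2$ for a large absolute constant $A$. Since $x\ge\sqrt L$ and $x\ge\lambda L$, on the complementary event we have $x/|\Lambda y|\ge\sqrt L/(1+A)$. There the second event has conditional probability at most $Ce^{-cL}$, by Lemma \ref{reg}(i).

Integrating over $\{Q(y)\ge t^2\}$ and using Step 1 again,
\[
\P(\mathcal A)\le CP_0e^{-cL}+CP_0^2\le CP_0^{1+c}.
\]
Step 2 and H\"older's inequality with a large exponent now give \eqref{wgoal}.\qed

\end{document}
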